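# Lower bounds for algebraic dimension reduction in the Cournot oligopoly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krawiec, Stachowiak and Szydłowski used Darboux polynomials to lower the dimension of the continuous-time Cournot oligopoly of almost identical firms. We study how far such a reduction can go. Suppose that demand is linear, costs are linear or convex quadratic, the $n$ firms share a speed of adjustment, and the Cournot equilibrium is interior. If the linear cost coefficients are pairwise different, the only irreducible invariant algebraic sets, in any codimension, are the coordinate subspaces and the critical points. The outputs are then algebraically independent along every non-stationary positive trajectory. If the coefficients take $k\ge2$ values and the highest belongs to a single firm, every such trajectory has Zariski closure of dimension at least $k$, and at least $k+1$ off one linear subspace. Both bounds are attained. The results extend to unequal speeds under explicit inequalities. A triopoly with an algebraic trajectory shows that a tie for the highest cost cannot be allowed.

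## 1. Introduction

Firms which adjust their outputs in proportion to their marginal profits form a dynamical system. For linear demand and quadratic costs it is of Lotka–Volterra type. An exact relation between the outputs is useful in such a model, because it removes a variable and can be compared with observations.

Krawiec, Stachowiak and Szydłowski [1] found such relations for *almost identical* firms, which share a speed of adjustment and a linear cost coefficient. Their first integrals confine each trajectory to an algebraic surface, whatever the number of firms. They also conjectured that for general parameters the linear Darboux polynomials generate all the others.

Darboux polynomials, however, detect only hypersurfaces. A system with no unexpected Darboux polynomial may still have an algebraic heteroclinic orbit, or an invariant surface of high codimension. To find the limits of algebraic reduction one has to know the invariant sets of every dimension. This is the problem considered here.

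Earlier work on Lotka–Volterra systems is mostly concerned with codimension one. The planar case was classified by Moulin Ollagnier [2]. Integrable families in dimension three and higher are given in [3, 4, 5]. In higher codimension, Lins Neto and Soares [6] excluded invariant curves of generic foliations of projective space, and Coutinho and Pereira [7] excluded all proper invariant sets of positive dimension. See [8] for an affine version and [9] for generic planar Kolmogorov systems. These genericity theorems do not apply to the oligopoly, which is a thin family with many invariant subspaces. We know of no earlier determination of its invariant algebraic sets for three or more firms.

We determine them for markets with an interior equilibrium, equal or sufficiently close speeds, and strictly ranked firms (Theorem 1). No non-resonance condition is imposed, and no trajectory is excluded as exceptional. Theorem 6 gives sharp bounds when there are groups of almost identical firms, provided the weakest firm is unique.

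As in [6], curves are ruled out by adding up local contributions. Instead of using generic eigenvalues, we exhibit a differential form, built from the two weakest firms, whose residues all have the same sign. Sets of higher dimension are then treated by induction on the number of firms.

## 2. The oligopoly model

### 2.1. General model

Firm $i=1,\dots,n$ produces $q_i$ at cost $c_i+d_iq_i+e_iq_i^2$, and the price is $a-bQ$ with $Q=\sum q_i$. The adjustment process of [1] is
$$\dot q_i=\alpha_iq_i\,[\,a-d_i-(b+2e_i)q_i-bQ\,].$$
We always assume $b>0$, $\alpha_i>0$, $d_i<a$ and $e_i>-b/2$. This includes linear and convex quadratic costs. Put
$$f_i=\frac{\alpha_i(a-d_i)}b>0,\qquad r_i=\frac{b}{\alpha_i(b+2e_i)}>0,\qquad x_i=\frac{q_i}{r_i}.$$
With $bt$ as the new time, the system becomes
$$\dot x_i=x_i\big(\lambda_i(Q)-x_i\big),\qquad \lambda_i(Q)=f_i-\alpha_iQ,\qquad Q=\sum_i r_ix_i. \tag{1}$$
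Let $X$ be this vector field on $\mathbb C^n$.

For a set $S$ of firms, $\mathbb C^S$ is the subspace on which the other outputs vanish. The restriction $X_S$ of $X$ to it is again of the form (1). We write
$$R_S=\sum_{i\in S}r_i,\qquad A_S=1+\sum_{i\in S}r_i\alpha_i,\qquad Q_S=\frac1{A_S}\sum_{i\in S}r_if_i .$$
The critical points of $X$ are the points $E_S\in\mathbb C^S$ with $x_i=\lambda_i(Q_S)$ for $i\in S$. When $S$ contains all the firms we write $A$, $Q^*$ and $E=(x_1^*,\dots,x_n^*)$.

### 2.2. Strictly ranked firms

We use three hypotheses.

* **(H1)** The equilibrium is interior: $x_i^*>0$ for all $i$.
* **(H2)** The speeds are close: $(\alpha_{\max}-\alpha_{\min})\sum_i r_i\alpha_i\le\alpha_{\min}$.
* **(H3)** The firms are strictly ranked: $\lambda_1>\dots>\lambda_n$ on $[0,Q^*]$.

The first is case I of [1]. For a common speed, (H2) is automatic and (H3) says that $d_1<\dots<d_n$. If all $e_i\ge0$, then (H2) holds whenever $\alpha_{\max}/\alpha_{\min}\le1+1/n$. The three hypotheses hold in a neighbourhood of any market with a common speed and sufficiently close $d_1<\dots<d_n$.

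## 3. The phase space

In this section (H1) and (H2) are assumed.

### 3.1. Critical points and their stability

The equation $Q^*=\sum r_i\lambda_i(Q^*)$ gives $A_S(Q^*-Q_S)=\sum_{i\notin S}r_ix_i^*$. Hence, for every proper subset $S$,
$$0\le Q_S<Q^*,\qquad \lambda_i(Q_S)>x_i^*>0\quad\text{for all } i, \tag{2}$$
$$\lambda_n(Q_S)\ge x_n^*\Big(1+\frac{r_n\alpha_n}{A_S}\Big)\quad\text{if } n\notin S. \tag{3}$$
In particular (H1), (H2) and, when assumed, (H3) pass to every submarket.

Hypothesis (H2) implies $(\alpha_{\max}-\alpha_{\min})\sum r_i\le1$. It therefore gives
$$A_S-\alpha_jR_S=1-\sum_{k\in S\setminus\{j\}}r_k(\alpha_j-\alpha_k)>0\quad\text{for } j\in S, \tag{4}$$
$$\alpha_j-(A_S-1)(\alpha_n-\alpha_j)>0\quad\text{for proper } S. \tag{5}$$

The behaviour at infinity is described by the following computation. Let $\xi\ne0$ have support $S$, and suppose that $\xi_i+\alpha_iQ(\xi)=\theta$ for all $i\in S$. Multiplying by $r_i$ and adding, we find
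$$Q(\xi)=\frac{\theta R_S}{A_S},\qquad \xi_i=\theta\,\frac{A_S-\alpha_iR_S}{A_S}\quad(i\in S),\qquad\theta\ne0. \tag{6}$$

Volterra's function $\sum (r_i/\alpha_i)(x_i-x_i^*\log x_i)$ is proper on the positive orthant. Its time derivative is
$$-(Q-Q^*)^2-\sum_i\frac{r_i}{\alpha_i}(x_i-x_i^*)^2 .$$
So every positive trajectory tends to $E$, as is well known [10]. The Jacobian at $E$ is
$$J=-\operatorname{diag}(\alpha_ix_i^*)\,\big[\operatorname{diag}(1/(\alpha_ir_i))+\mathbf 1\mathbf 1^T\big]\operatorname{diag}(r_i).$$
The bracket is positive definite, so the eigenvalues of $J$ are real and negative. The same holds for $X_S$ at $E_S$. This has a consequence which we use twice.

**(S)** *If $H\not\equiv0$ and $P$ are holomorphic near $E_S$ in $\mathbb C^S$ and $X_SH=PH$, then $P(E_S)\le0$. Holomorphic first integrals of $X_S$ near $E_S$ are constant.*

Indeed, if the lowest Taylor term of $H$ has degree $m$, then $P(E_S)$ is a sum of $m$ eigenvalues. For a non-constant first integral $H$, this is impossible when applied to $H-H(E_S)$.

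### 3.2. Invariant algebraic sets

An algebraic subset of $\mathbb C^n$ is *invariant* if the local complex flow preserves it. Intersections and irreducible components of invariant sets are invariant. The Zariski closure of a trajectory is irreducible and invariant, and its dimension is the transcendence degree of $\mathbb C(x_1(t),\dots,x_n(t))$ over $\mathbb C$.

**Theorem 1.** *Assume (H1)–(H3). The irreducible invariant algebraic subsets of $\mathbb C^n$ are exactly the subspaces $\mathbb C^S$ and the points $E_S$. Consequently, the outputs are algebraically independent over $\mathbb C$ along every non-constant solution on which none of them vanishes identically.*

The proof occupies Sections 4 and 5. It uses three standard facts.

* A vector field tangent to a variety lifts to its normalization [11]. The lift is tangent to each divisor lying over an invariant subvariety of codimension one.
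* On a normal variety, a rational function with no polar divisor is regular.
* In a finite extension of function fields, $X(\operatorname{Tr}g)=\operatorname{Tr}(Xg)$ and $X(\operatorname{N}h)/\operatorname{N}h=\operatorname{Tr}(Xh/h)$, where $\operatorname N$ is the norm.

We call $Xh/h$ the *cofactor* of $h$.

## 4. Invariant curves

For curves we may allow ties among all the firms except the last.

**Proposition 2.** *Let $n\ge2$. Assume (H1), (H2) and $\lambda_1\ge\dots\ge\lambda_{n-1}>\lambda_n$ on $[0,Q^*]$. Then every irreducible invariant algebraic curve lies in a coordinate hyperplane.*

*Proof.* Suppose that some curve does not, and let $\Gamma$ be its compact Riemann surface. Since $X$ has finitely many zeros, there is a meromorphic form $dt$ on $\Gamma$ with $dt(X)=1$. It satisfies
$$\frac{dx_i}{x_i}=\big(\lambda_i(Q)-x_i\big)\,dt. \tag{7}$$
Put $j=n-1$ and
$$\omega=x_j\Big(1-\frac{x_n^*}{x_n}\Big)dt .$$
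We compute the residue of $\omega$ at each point $p\in\Gamma$, using a local coordinate $z$.

*Case 1: $x(p)$ is finite and not critical.* Some $Xx_i$ is non-zero at $p$, so $dt=dx_i/Xx_i$ is holomorphic. By (7), no coordinate vanishes at $p$. Thus $\omega$ is holomorphic.

*Case 2: $x(p)=E$.* Let $m=\min_i\operatorname{ord}_p(x_i-x_i^*)$. As $J$ is invertible, some $Xx_i$ has order exactly $m$. So $dt$ has at most a simple pole, and $\omega$ is holomorphic.

*Case 3: $x(p)=E_S$ with $S$ proper.* Write $l_i=\lambda_i(Q_S)>0$. Equation (7) for $i\notin S$ shows that $dt$ has a simple pole with residue $\sigma>0$, and that
$$\operatorname{ord}_px_i=\sigma l_i\qquad(i\notin S). \tag{8}$$
If $j\notin S$, then both $x_j$ and $x_j/x_n$ vanish at $p$, because $l_j>l_n$. The residue is zero. If $j,n\in S$, the residue is $\sigma l_j(1-x_n^*/l_n)$, which is positive by (2).

There remains the case $j\in S$, $n\notin S$. Let $m$ be the least order at $p$ among $x_n$ and the functions $x_k-l_k$, $k\in S$. Let $\eta_n$ and $\eta_k$ be their coefficients of $z^m$. By (8), the remaining coordinates have order greater than $m$. So the coefficient of $z^m$ in $Q-Q_S$ is $\delta=r_n\eta_n+\sum_{k\in S}r_k\eta_k$, and (1) gives
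$$\frac m\sigma\,\eta_k=-l_k(\eta_k+\alpha_k\delta)\qquad(k\in S).$$
With $\rho_k=l_k/(l_k+m/\sigma)\in(0,1)$, these equations read
$$\eta_k=-\alpha_k\rho_k\delta,\qquad \delta=\chi\eta_n,\qquad \chi=\frac{r_n}{1+\sum_{k\in S}r_k\alpha_k\rho_k}.$$
The coefficients cannot all vanish, so $\eta_n\ne0$. Hence $m/\sigma=l_n$ and $\rho_k=l_k/(l_k+l_n)$. At $p$ we have
$$\frac{Q-Q_S}{x_n}=\chi,\qquad\frac{x_j-l_j}{x_n}=-\alpha_j\rho_j\chi .$$

The last equation of (1) can be written as
$$l_n\frac{dt}{x_n}=-d\Big(\frac1{x_n}\Big)+\Big(1+\alpha_n\frac{Q-Q_S}{x_n}\Big)dt .$$
An exact form has no residue, so $\operatorname{Res}_p dt/x_n=\sigma(1+\alpha_n\chi)/l_n$. Writing $x_j=l_j+(x_j-l_j)$ and using $\rho_jl_n/l_j=1-\rho_j$, we obtain
$$\operatorname{Res}_p\omega=\sigma l_j\Big[1-\frac{x_n^*}{l_n}\Big(1+\chi\big(\alpha_n-\alpha_j(1-\rho_j)\big)\Big)\Big].$$
By (3), this is positive provided that
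$$\frac{\alpha_nr_n}\chi-A_S\big(\alpha_n-\alpha_j(1-\rho_j)\big)>0. \tag{9}$$
Here the choice $j=n-1$ matters. For all $k\in S$ we have $l_k\ge l_j$, and so $\rho_k\ge\rho_j$. Therefore $r_n/\chi\ge A_S-(A_S-1)(1-\rho_j)$. The left side of (9) is thus at least
$$(1-\rho_j)\big[\alpha_j-(A_S-1)(\alpha_n-\alpha_j)\big],$$
which is positive by (5).

*Case 4: $p$ lies at infinity.* Write $x=z^{-m}(\xi+O(z))$ with $m\ge1$ and $\xi\ne0$, and let $S$ be the support of $\xi$. Then (7) becomes
$$\frac{dx_i}{x_i}=-\big(\xi_i+\alpha_iQ(\xi)+O(z)\big)z^{-m}dt .$$
By (6), the numbers $\xi_i+\alpha_iQ(\xi)$ with $i\in S$ are not all zero. Hence $z^{-m}dt$ has a simple pole. Rescale $z$ so that its residue is $1$. Then
$$\xi_i+\alpha_iQ(\xi)=-\operatorname{ord}_px_i\quad\text{for all } i .$$
So (6) applies with $\theta=m$. It gives $Q(\xi)>0$ and, by (4), $\xi_i>0$ for $i\in S$. Consequently every coordinate has a pole at $p$. In particular $1/x_n$ vanishes there, and $\operatorname{Res}_p\omega=\xi_j$.

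In Cases 3 and 4 the residue is therefore positive if $j\in S$ and zero otherwise. The residues sum to zero, so $j\notin S$ at all these points.

Now consider $(x_j^*-x_j)\,dt$. It is holomorphic in Cases 1, 2 and 4, and it has residue $\sigma x_j^*>0$ in Case 3. But Case 3 does occur, because $x_n$ has a pole and hence a zero. This contradicts the residue theorem. ∎

## 5. Invariant sets of higher dimension

### 5.1. Reaching the boundary

To use induction we need an invariant set to meet the hyperplane $x_n=0$ at a finite point.

**Lemma 3.** *Every irreducible invariant algebraic set $V$ of positive dimension meets $\{x_n=0\}$.*

*Proof.* Suppose not. The cone $\hat V\subset\mathbb C^{n+1}$ over the projective closure of $V$ is invariant under
$$\hat X=\sum_{i=1}^n x_i(f_ix_0-\alpha_iQ-x_i)\,\partial_i .$$

We first describe a step which lowers the dimension. Let $W$ be an irreducible invariant cone with $\dim W\ge2$. Let $h\ne0$ be a homogeneous regular function on its normalization, with cofactor $cQ$ and $c\ge0$. Take $i\ge1$ with $x_i\not\equiv0$ on $W$. Since $x_i$ vanishes at the vertex, its zero divisor on the normalization is non-empty. Choose a component $D$ of this divisor which minimizes $v/u$, where $u=\operatorname{ord}_Dx_i$ and $v=\operatorname{ord}_Dh$.

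Then $h^u/x_i^v$ is regular, homogeneous and not identically zero on $D$. If $x_0$ vanishes on $D$, its restriction to $D$ has cofactor $(uc+v\alpha_i)Q$. The image $W'$ of $D$ is an irreducible invariant cone of dimension $\dim W-1$. The norm of that restriction is a non-zero homogeneous regular function on the normalization of $W'$. Its cofactor is a positive multiple of $(uc+v\alpha_i)Q$.

Begin with $W=\hat V$, $h=x_0$, $c=0$ and $i=n$. By assumption $x_0$ vanishes wherever $x_n$ does, so $v>0$. After one step we therefore have $W\subset\{x_0=0\}$ and $c>0$. Further steps preserve both properties.

We end with a line $x=z\xi$ and a function $h=z^N$, $N\ge0$. On this line $\hat Xz=-\theta z^2$, with $\xi$ and $\theta$ as in (6). The equation $\hat Xh=cQh$ gives $-N=cR_S/A_S>0$, a contradiction. ∎

### 5.2. A small entrant

The reciprocal $g=1/x_n$ satisfies $\dot g+\lambda_n(Q)g=1$. If firm $n$ is too small to affect the price, this is a linear equation driven by the other firms. We show that it has no rational solution.

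**Lemma 4.** *Assume (H1)–(H3). Let $S\ne\emptyset$ with $n\notin S$, and suppose that Theorem 1 holds for $X_S$. Then no rational function $g$ on $\mathbb C^S$ satisfies*
$$X_Sg+\lambda_n(Q)\,g=1. \tag{10}$$

*Proof.* Each polar hypersurface of $g$ is invariant, since otherwise $X_Sg$ would have a pole of higher order than $g$. So it is a coordinate hyperplane, unless $S=\{k\}$ and it is the point $E_S$. A pole of order $N$ at that point would give $Nf_k+\lambda_n(Q_S)=0$, contrary to (2). Thus $g=\sum g_\mu x^\mu$ is a Laurent polynomial.

Let $\varepsilon_k$ be the unit vectors, and put
$$L_0(\mu)=f_n+\sum_{i\in S}f_i\mu_i,\qquad L_k(\mu)=\mu_k+r_k\Big(\alpha_n+\sum_{i\in S}\alpha_i\mu_i\Big).$$
The coefficient of $x^\nu$ in (10) gives
$$L_0(\nu)g_\nu-\sum_{k\in S}L_k(\nu-\varepsilon_k)\,g_{\nu-\varepsilon_k}=\begin{cases}1,&\nu=0,\\0,&\nu\ne0.\end{cases} \tag{11}$$

Let $\mu$ minimize $L_0$ on the support of $g$. For $\nu=\mu$ the sum in (11) vanishes, so $L_0(\mu)=0$ or $\mu=0$. Either way $L_0\ge0$ on the support. Since $L_0(-\varepsilon_k)=f_n-f_k<0$, we get $g_{-\varepsilon_k}=0$ for every $k\in S$.

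Now fix $k\in S$ with the largest speed, and let $\mu$ maximize $L_k$ on the support. Adding $\varepsilon_k$, or $\varepsilon_k-\varepsilon_i$ with $i\ne k$, strictly increases $L_k$. For $\nu=\mu+\varepsilon_k$ the left side of (11) is therefore $-L_k(\mu)g_\mu$. As $\mu\ne-\varepsilon_k$, we get $L_k(\mu)=0$. But $L_k(0)=r_k\alpha_n>0$, so $g_0=0$.

Equation (11) for $\nu=0$ now reads $0=1$. ∎

### 5.3. Proof of Theorem 1

The listed sets are invariant. For the converse we use induction on $n$, the case $n=1$ being clear.

Let $V\ne\mathbb C^n$ be irreducible and invariant. If it lies in a coordinate hyperplane, the inductive hypothesis applies. If it is a point, it is critical. By Proposition 2, it remains to exclude a set $V$ which lies in no coordinate hyperplane and has dimension $s+1$, where $1\le s\le n-2$.

Every component of $V\cap\{x_i=0\}$ is invariant and has dimension $s\ge1$. By induction it is a coordinate subspace. So a point of $V$ with a zero coordinate has at most $s$ non-zero coordinates. By Lemma 3, $V$ contains some $\mathbb C^S$ with $|S|=s$ and $n\notin S$.

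Let $\tilde V$ be the normalization of $V\cap\{x_k\ne0\text{ for all }k\in S\}$. By the preceding paragraph, all the $x_i$ with $i\notin S$ have the same zero set on $\tilde V$. It is the preimage of the torus $T=(\mathbb C^*)^S$. Each component $D$ of it is an invariant divisor, finite over $T$. For $i\notin S$ write $m_i=\operatorname{ord}_Dx_i>0$ and $l_i=\lambda_i(Q_S)$.

*Step 1: on every $D$, the orders $m_i$ are proportional to the $l_i$.* Fix $i,j\notin S$ and choose $D$ minimizing $m_j/m_i$. Then $x_j^{m_i}/x_i^{m_j}$ is regular on $\tilde V$ and not identically zero on $D$. Its cofactor on $D$ is $m_i\lambda_j(Q)-m_j\lambda_i(Q)$. Its norm from $D$ to $T$ is a non-zero Laurent polynomial, whose cofactor is a positive multiple of this one.

By (S), $m_il_j-m_jl_i\le0$. So $m_j/m_i\ge l_j/l_i$ on the minimizing component, and hence on all components. Exchanging $i$ and $j$ gives equality.

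*Step 2: a function which is constant on $D$.* Fix $D$. Since $s\le n-2$, we can choose $j\notin S$ with $j\ne n$. Put
$$\gamma=\frac{l_j}{l_n}=\frac{m_j}{m_n}>1,\qquad\beta=\gamma\alpha_n-\alpha_j,\qquad I=x_j\,x_n^{-\gamma}\prod_{k\in S}x_k^{\beta r_k/A_S}.$$
We have
$$\lambda_j(Q)-\gamma\lambda_n(Q)=\beta(Q-Q_S),\qquad \sum_{k\in S}r_k\frac{Xx_k}{x_k}=-A_S(Q-Q_S)+\sum_{i\notin S}r_ix_i .$$
Therefore
$$X\log I=\gamma x_n-x_j+\frac{\beta}{A_S}\sum_{i\notin S}r_ix_i. \tag{12}$$

Fix branches of the powers of $x_k$, $k\in S$, on a small ball $B\subset T$ about $E_S$. By Step 1, $I^{m_n}$ is holomorphic and non-zero on the part of $D$ over $B$. By (12) it is a first integral there. The coefficients of its characteristic polynomial over $B$ are holomorphic first integrals of $X_S$, so they are constant by (S). Thus $I^{m_n}$ takes finitely many values on this part of $D$, and is locally constant on it.

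*Step 3: expansion transverse to $D$.* Near a general point of $D$ over $B$, the functions $x_S=(x_k)_{k\in S}$ and $x_n^{1/m_n}$ are coordinates on $\tilde V$. By the Newton–Puiseux theorem, each rational function on $V$ is a series in $x_n^{1/m_n}$ with coefficients algebraic over $\mathbb C(x_S)$. Apply this to $x_j^{m_n}/x_n^{m_j}$ and use Step 2. We obtain
$$\log I=\text{const}+\sum_{\nu>0}g_\nu(x_S)\,x_n^\nu ,$$
where $\nu$ runs over the positive multiples of $1/m_n$ and every $g_\nu$ is algebraic.

By Step 1 and (H3), each $x_i$ with $i\notin S$, $i\ne n$, has order $l_i/l_n>1$ in $x_n$. Put $Q'=\sum_{k\in S}r_kx_k$. In our coordinates, $X$ equals $X_S+\lambda_n(Q')\,x_n\partial_n$ plus terms which raise the order in $x_n$ by at least one. The coefficient of $x_n^1$ in (12) therefore gives
$$X_Sg_1+\lambda_n(Q')\,g_1=\gamma+\frac{\beta r_n}{A_S}.$$
By (H2), $\beta r_n\ge-(\alpha_{\max}-\alpha_{\min})r_n\ge-1$. So the right side is a constant which is at least $\gamma-1>0$. A constant multiple of the trace of $g_1$ to $\mathbb C(x_S)$ then solves (10), contradicting Lemma 4. ∎

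### 5.4. Time-dependent constraints and the price

The integrals of [1] may contain exponentials of time. Theorem 1 excludes algebraic relations of this kind as well, even along a single trajectory.

**Corollary 5.** *Assume (H1)–(H3) and $n\ge2$. Along every non-stationary positive trajectory:*

1. *the outputs are algebraically independent over the field generated over $\mathbb C$ by $t$ and all $e^{\mu t}$, $\mu\in\mathbb C$;*
2. *the price satisfies no non-trivial algebraic differential equation of order less than $n$ over that field.*

*Proof.* By Theorem 1 the outputs generate a differential field $K$ isomorphic to $(\mathbb C(x),X)$. Let $\mu_1,\dots,\mu_m$ be linearly independent over $\mathbb Q$. The Kolchin–Ostrowski theorem [12], applied in the field of meromorphic germs, says the following. If $t,e^{\mu_1t},\dots,e^{\mu_mt}$ are algebraically dependent over $K$, then $K$ contains $t$ or a non-trivial product of integer powers of these exponentials.

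In that event a non-zero rational function satisfies $Xg=1$, or $Xg=\mu g$ with $\mu\ne0$. Its polar hypersurfaces are invariant, and in the second case so are its zero hypersurfaces. By Theorem 1 they miss $E$. Evaluation at $E$ gives a contradiction, which proves the first claim.

For the second, put $\Lambda=\operatorname{diag}(x_i^*)$, so that $J=-\Lambda-\Lambda\alpha r^T$. The differential of $X^mQ$ at $E$ is $r^TJ^m$. This equals $(-1)^mr^T\Lambda^m$ plus a combination of the rows $r^T\Lambda^i$ with $i<m$. The $x_i^*$ are distinct, so the rows with $m<n$ are independent by Vandermonde's determinant. Hence $Q,XQ,\dots,X^{n-1}Q$ are algebraically independent polynomials, and the first claim applies. ∎

*Remark.* For $n\ge2$, the parameters $(f,\alpha,r)\in\mathbb C^{3n}$ admitting a non-monomial Darboux polynomial of a given degree form a constructible set. By Theorem 1 this set misses an open subset of $\mathbb R^{3n}$, so it is not Zariski dense. The conjecture of [1] therefore holds outside a countable union of proper algebraic sets of parameters.

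## 6. Markets with almost identical firms

### 6.1. The sharp bound

Say that two firms have the same *type* if they share $\alpha_i$ and $d_i$, that is, if they have the same function $\lambda_i$. For such a pair, $x_i-x_j$ is the Darboux polynomial $F_{ij}$ of [1]. If there are $k$ types, these polynomials cut out an invariant linear space $\Sigma$ of dimension $k$, which contains $E$.

**Theorem 6.** *Assume (H1) and (H2). Suppose that there are $k\ge2$ types, that their functions $\lambda_i$ are strictly ordered on $[0,Q^*]$, and that the lowest type consists of firm $n$ alone. Let $V$ be the Zariski closure of a non-stationary positive trajectory.*

1. *If the trajectory lies in $\Sigma$, then $V=\Sigma$ and $\dim V=k$.*
2. *Otherwise $V\supsetneq\Sigma$ and $\dim V\ge k+1$. Equality holds whenever all $f_i,\alpha_i,r_i$ are rational.*

*Proof.* On $\Sigma$ the firms of one type act as a single firm, whose $r$ is the sum of theirs. This market of $k$ firms satisfies (H1)–(H3).

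We show by induction on dimension that every irreducible invariant set $W\ni E$ of positive dimension contains $\Sigma$. If $W\subset\Sigma$, this follows from Theorem 1. Otherwise some $F_{ij}$ is not identically zero on $W$, and $\dim W\ge2$ by Proposition 2. A component of $W\cap\{F_{ij}=0\}$ through $E$ is invariant and has dimension $\dim W-1\ge1$. So it contains $\Sigma$.

The trajectory tends to $E$, so this applies to $V$ and proves the lower bounds.

For the upper bound put $M=\prod_i x_i^{r_i}$. Then $\dot M/M=-A(Q-Q^*)$. For two firms of one type, $1/x_i-1/x_j$ has cofactor $-\lambda_i(Q)=-x_i^*+\alpha_i(Q-Q^*)$. This gives time-dependent integrals of the kind found in [1]:
$$\frac1{x_i}-\frac1{x_j}=\text{const}\cdot e^{-x_i^*t}M^{-\alpha_i/A}.$$
Let $K$ be generated over $\mathbb C$ by $e^t$, $M$ and one output from each of the first $k-1$ types. For rational parameters, the last formula shows that $x_1,\dots,x_{n-1}$ are algebraic over $K$. By the definition of $M$, so is $x_n$. Hence $\dim V\le k+1$. ∎

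### 6.2. Examples outside the hypotheses

*A tie for the last place.* Take three firms with $\alpha_i=1$, $f=(2,1,1)$ and $r=(\tfrac12,1,1)$. Thus $e_1=b/2$, and the other two firms are identical with linear costs. The equilibrium $E=(\tfrac87,\tfrac17,\tfrac17)$ is interior. Using an auxiliary time of the kind employed by Maier [4], put
$$\dot\tau=v(\tau)=\frac{\tau(\tau^2-7)}{7(\tau^2-1)},\qquad x_1=\frac{8\tau^2}{7(\tau^2-1)},\qquad x_2=\frac v{\tau-1},\qquad x_3=\frac v{\tau+1}.$$
Direct calculation gives
$$Q=\frac{6\tau^2(\tau^2-3)}{7(\tau^2-1)^2},\qquad v'=1-Q,\qquad \frac{vx_1'}{x_1}=-\frac{2(\tau^2-7)}{7(\tau^2-1)^2}=2-Q-x_1 .$$
These identities imply (1). For $\tau>\sqrt7$ we obtain a positive trajectory from the monopoly of firm 1 to $E$. It lies on an algebraic curve and is not in $\Sigma$. Every hypothesis of Theorem 6 holds except the uniqueness of the weakest firm, yet the dimension is $1$ instead of $3$.

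*The endpoint in (H3).* Let $n\ge2$, let all $f_i$ be equal, and let $\alpha_1<\dots<\alpha_n$ be close together. Then (H1) and (H2) hold, and the ranking is strict on $(0,Q^*]$. Nevertheless the line through the origin and $E$ is invariant.

*Distant speeds.* Take $f=(2,1)$, $\alpha=(7,4)$ and $r=(\tfrac15,1)$, for which $-b/2<e_i<0$. The system is
$$\dot q_1=q_1(2-12q_1-7q_2),\qquad\dot q_2=q_2(1-4q_1-5q_2).$$
Here $x^*=(\tfrac{15}{32},\tfrac18)$, so (H1) and (H3) hold. But $3(4q_1+q_2)^2-8q_1$ is a Darboux polynomial with cofactor $2-24q_1-10q_2$. This conic is one of the known planar cases [2]. It shows that (H2) cannot simply be deleted from Theorem 1.

## 7. Conclusions

For markets with an interior equilibrium and speeds satisfying (H2), the limits of algebraic reduction are as follows.

* If the firms are strictly ranked, no variable can be eliminated algebraically on any non-stationary positive trajectory. For a common speed, arbitrarily small pairwise differences in the $d_i$ are enough.
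* If there are $k\ge2$ strictly ranked types and a unique weakest firm, the dimension cannot be brought below $k$ on $\Sigma$, or below $k+1$ off it. For rational parameters, constraints of the kind found in [1] attain these bounds.
* If the last place is shared, special trajectories can satisfy further relations and can even be algebraic.

We have not classified those special trajectories, and we have not treated markets from which some firm withdraws. We do not claim that the constant in (H2) is optimal.
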